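# A short proof for the pricing problem in logistics network design with vendor managed inventory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we revisit the pricing problem in the network design model of Shu et al. (2012), which selects a sale price, a set of retailers, and the reorder intervals for one warehouse. Their main result is that this problem can be solved in $O(n^2\log n)$ time for $n$ retailers. We give a short, self-contained proof in their setting. Demand rates and inventory cost parameters are positive, holding costs are higher at the retailers than at the warehouse, the inventory cost is Roundy's relaxation, and arithmetic operations and square roots take unit time. The proof uses no KKT conditions, no bisection, and no earlier algorithm for the fixed-price problem. A separate argument lowers the bound to $O(n^2)$ under the same assumptions.

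*Keywords:* Vendor managed inventory; Multi-echelon inventory; Retailer selection; Column generation; Pricing problem

## 1. Introduction

Under vendor managed inventory (VMI), a supplier controls the stock held by its warehouses and retailers. It can therefore weigh the revenue from each retailer against the replenishment cost that the retailer causes at both echelons. Shu et al. (2012) build this trade-off into a profit-maximizing network design model, which they solve by branch-and-price. Each round of column generation requires the solution of a nonlinear pricing problem for each warehouse. Their Proposition 1 states that this takes $O(n^2\log n)$ time, where $n$ is the number of retailers.

In this paper, we prove that proposition from first principles. As in their analysis, we take positive demand rates and inventory cost parameters, higher holding costs at the retailers than at the warehouse, and unit-time arithmetic with square roots. Our argument differs from the earlier one in three respects. First, it needs only $n+1$ prices, all read directly from the data. Second, it never characterizes an optimal set of retailers. An interchange of two minimizations removes the set from the problem and leaves an explicit function of one variable. Third, it leads to a better bound, since a change in the way the breakpoints are sorted gives $O(n^2)$ time.

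Section 2 discusses earlier work, and Section 3 states the problem. Section 4.1 contains the whole proof of the $O(n^2\log n)$ bound, and Section 4.2 gives the improvement. Section 5 compares the proof with the earlier approach, and Section 6 concludes.

## 2. Literature review

One stream of related research concerns two-echelon replenishment. Roundy (1985) introduces the relaxed one-warehouse multi-retailer cost used here. The idea of optimizing each retailer against a fixed warehouse interval is his, as are the three resulting cases in (4) below. Teo and Shu (2004) bring this cost into network design and solve the fixed-price selection problem in $O(n\log n)$ time. They do so by partitioning the range of the warehouse reorder interval, and our sweep follows that idea. Our contribution to this step is a shorter justification.

Another stream concerns demand selection and pricing. Shen et al. (2003) and Geunes et al. (2004) solve single-echelon selection problems by ranking the retailers, and our thresholds play a similar role. The reserve-price revenue model comes from Zhang (2001) and Shen (2006). Raising a price until it meets a reserve price is a standard observation in such models. Fixing a shared variable so that a selection problem separates is also a familiar device. We claim neither as new.

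The closest work is Shu et al. (2012), which joins the two streams by tracking the partition of Teo and Shu as the price varies. We know of no later simplification of their proof. Our speed-up uses the usual accounting for sorted lists of moving points, in which work is charged to crossings (cf. Basch et al., 1999). None of the results cited in this section is assumed in our proofs.

## 3. Model development

### 3.1. Notations and assumptions

We fix a warehouse $w$ and omit its index where possible.

**Sets**

- $I=\{1,\dots,n\}$: the retailers.
- $P$: the admissible prices, an interval with largest element $\bar p$, such as $[0,\bar p]$ or $(0,\bar p]$.

**Inputs and parameters**

- $\lambda_i$, $v_i$: demand rate and reserve price of retailer $i$.
- $K_0$, $K_i$: ordering costs of the warehouse and of retailer $i$.
- $h_0$, $h_i$: the corresponding holding cost rates.
- $c$, $g_i$: unit transportation costs to the warehouse and from it to retailer $i$.
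- $F_w$: fixed cost of the warehouse.
- $u_i$: dual value of retailer $i$ in the master problem, which may have either sign.

**Decision variables**

- $p\in P$: the sale price.
- $S\subseteq I$: the retailers served.
- $T$, $t_i$: reorder intervals of the warehouse and of retailer $i$.

We assume $K_0,K_i,\lambda_i>0$ and $h_i>h_0>0$, as in the formulas and test instances of Shu et al. (2012). Arithmetic operations, comparisons, and square roots take unit time. We write
$$\alpha_i=\tfrac12\lambda_ih_i,\qquad \beta_i=\tfrac12\lambda_ih_0,\qquad q_i=v_i-g_i,\qquad x^+=\max\{x,0\}.$$

### 3.2. Model formulation

The revenue from retailer $i$, net of its dual value, is
$$a_i(p)=\begin{cases}\lambda_i(p+g_i-c)-u_i,& p\le q_i,\\ -u_i,& p>q_i.\end{cases}$$
No $a_i$ varies beyond $\max_i q_i$. The case of unbounded prices is therefore covered by taking any positive $\bar p>\max_i q_i$.

The inventory cost of serving $S$ is Roundy's relaxation
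$$I(w,S)=\inf_{T,\,t_i>0}\Big\{\frac{K_0}{T}+\sum_{i\in S}\Big(\frac{K_i}{t_i}+\alpha_it_i+\beta_i(T-t_i)^+\Big)\Big\}.$$
In particular, $I(w,\emptyset)=0$. The *pricing problem* is to find $p$ and $S$ attaining
$$\min_{p\in P}z(p),\qquad\text{where}\quad z(p)=\min_{S\subseteq I}\Big\{I(w,S)-\sum_{i\in S}a_i(p)\Big\}.\tag{1}$$
The largest reduced cost of a column for warehouse $w$ is $-F_w-\min_p z(p)$.

## 4. Solution procedure

### 4.1. The pricing problem

We first restrict the price. Let $Q=P\cap\{q_1,\dots,q_n,\bar p\}$. Given $p\in P$, let $p'$ be the least element of $Q$ with $p'\ge p$. If $p\le q_i$, then also $p'\le q_i$, and so $a_i(p')\ge a_i(p)$. If $p>q_i$, then $a_i(p')=a_i(p)$. Hence $z(p')\le z(p)$, and
$$\min_{p\in P}z(p)=\min_{p\in Q}z(p).\tag{2}$$

Next we fix $p$ and remove the set $S$. Define
$$f_i(T)=\min_{t>0}\Big\{\frac{K_i}{t}+\alpha_it+\beta_i(T-t)^+\Big\}.$$
Then $z(p)$ is the infimum of $K_0/T+\sum_{i\in S}\big(f_i(T)-a_i(p)\big)$ over $S$ and $T$. For a given $T$, a best $S$ keeps exactly the negative terms. Thus
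$$z(p)=\inf_{T>0}\Phi(T),\qquad\text{where}\quad\Phi(T)=\frac{K_0}{T}+\sum_{i\in I}\min\{0,\ f_i(T)-a_i(p)\}.\tag{3}$$

It remains to describe one term of this sum. Let $\ell_i=\sqrt{K_i/\alpha_i}$ and $b_i=\sqrt{K_i/(\alpha_i-\beta_i)}$, so that $\ell_i<b_i$. The expression minimized in $f_i(T)$ has derivative $\alpha_i-\beta_i-K_i/t^2$ for $t<T$ and $\alpha_i-K_i/t^2$ for $t>T$. These two formulas change from negative to positive at $b_i$ and $\ell_i$, respectively. The best $t$ is therefore the point of $[\ell_i,b_i]$ nearest to $T$, which gives
$$f_i(T)=\begin{cases}2\sqrt{K_i\alpha_i},& T\le \ell_i,\\ K_i/T+\alpha_iT,& \ell_i\le T\le b_i,\\ 2\sqrt{K_i(\alpha_i-\beta_i)}+\beta_iT,& T\ge b_i.\end{cases}\tag{4}$$
This function is continuous, is constant up to $\ell_i$, and then increases strictly to infinity. Hence there is a threshold $\tau_i\ge0$ such that, for all $T>0$,
$$f_i(T)<a_i(p)\iff T<\tau_i.\tag{5}$$
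If $a_i(p)\le f_i(\ell_i)$, then $\tau_i=0$. Otherwise $\tau_i$ is the unique solution of $f_i(T)=a_i(p)$, which is found in constant time from a quadratic or linear equation.

**Proposition 1** (Shu et al., 2012). *Under the assumptions of Section 3.1, the pricing problem can be solved in $O(n^2\log n)$ time.*

**Proof.** Since $|Q|\le n+1$, by (2) it suffices to find $z(p)$ and an optimal set for a given $p$ in $O(n\log n)$ time.

Sort the $3n$ numbers $\ell_i,b_i,\tau_i$, which cut $(0,\infty)$ into at most $3n+1$ intervals. By (3)–(5), on each interval
$$\Phi(T)=A/T+B+CT$$
for constants $A>0$, $B$, and $C\ge0$. As $\Phi$ is continuous, this also holds at the positive endpoints. Compute $(A,B,C)$ on the first interval in $O(n)$ time, and then move to the right. Passing one of $\ell_i,b_i,\tau_i$ affects only the $i$th term of $\Phi$, so the coefficients are updated in constant time per point.

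On a bounded interval, $\Phi$ is least at the point nearest to $\sqrt{A/C}$, or at the right endpoint if $C=0$. On the unbounded interval, $\Phi(T)=K_0/T$ has infimum $0$. By (3), the least of these $O(n)$ values is $z(p)$.

If $z(p)=0$, the empty set is optimal. Otherwise we have found $T^*$ with $\Phi(T^*)=z(p)$. The set $\{i:T^*<\tau_i\}$ then has objective value at most $\Phi(T^*)$ in (1), so it is optimal. The work consists of one sort and $O(n)$ further operations. $\square$

### 4.2. Speeding up the algorithm

In this subsection, which is not needed for Proposition 1, we remove the logarithmic factor by reusing the sorted order from one price to the next.

Let $\theta_i(p)$ and $\sigma_i$ be the thresholds obtained in (5) when $a_i(p)$ is replaced by $\lambda_i(p+g_i-c)-u_i$ and by $-u_i$, respectively. At every price, $\tau_i$ is one of these two numbers. The number $\sigma_i$ does not depend on $p$. The function $\theta_i$ is nondecreasing, and it is strictly increasing once positive.

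In terms of the break-even price $\varphi_i(T)=(f_i(T)+u_i)/\lambda_i+c-g_i$, we have
$$T<\theta_i(p)\iff\varphi_i(T)<p.\tag{6}$$
By (4), $\varphi_i$ is continuously differentiable, with
$$\varphi_i'(T)=\pi\Big(\frac{h_i}{2}-\frac{K_i}{\lambda_iT^2}\Big),\qquad\text{where}\quad\pi(x)=\min\{x^+,h_0/2\}.\tag{7}$$
The nondecreasing function $\pi$ is the same for all retailers, and this limits how often two thresholds can change order.

**Proposition 2.** *Under the assumptions of Section 3.1, the pricing problem can be solved in $O(n^2)$ time.*

**Proof.** Sort the numbers $\ell_i,b_i,\sigma_i$ once, and visit the prices in $Q$ in increasing order. At each price, sort the retailers by $\theta_i(p)$ using insertion sort. Start from the previous order, or from any order at the first price, and exchange neighbors only when they are strictly out of order. Merging the two sorted lists gives a list containing all the cut points used in Proposition 1, and extra cut points do no harm. Each price thus costs $O(n)$, plus constant time per exchange. It suffices to show that any two retailers $i$ and $j$ are exchanged at most three times in total.

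A pair is exchanged at most once per price. Suppose that four successive exchanges of $i$ and $j$ occur at $p_1<p_2<p_3<p_4$. Then the differences $\theta_i(p_k)-\theta_j(p_k)$ are nonzero and alternate in sign. The numbers $M_k=\max\{\theta_i(p_k),\theta_j(p_k)\}$ are positive, and hence strictly increasing in $k$. Taking $T_k$ just below $M_k$, we obtain $T_1<T_2<T_3<T_4$ with $T_k$ strictly between $\theta_i(p_k)$ and $\theta_j(p_k)$.

By (6), the retailer with the larger threshold has break-even price below $p_k$ at $T_k$, and the other does not. Hence $\varphi_i-\varphi_j$ alternates strictly in sign at four points. By the mean value theorem, $\varphi_i'-\varphi_j'$ alternates strictly in sign at three points. Since $\pi$ is nondecreasing, (7) shows that
$$\frac{h_i-h_j}{2}-\Big(\frac{K_i}{\lambda_i}-\frac{K_j}{\lambda_j}\Big)\frac1{T^2}$$
does the same. This is impossible, because the expression is monotone in $T$. $\square$

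## 5. Comparison with the earlier approach

For a fixed price, Shu et al. (2012) rely on the analysis of Teo and Shu (2004). In their account, convexity and the KKT conditions divide an optimal set into three groups, each with its own membership criterion. The range of $T$ is then partitioned so that these criteria can be tested without knowing the optimal warehouse interval. Combining (2) with the theorem of Teo and Shu would also give Proposition 1, but it would inherit all of this analysis. Here identity (3) replaces it. Because (3) minimizes over every $T$, no optimality conditions for the joint problem are needed, and the single test (5) decides membership.

For a variable price, Shu et al. solve several families of equations indexed by pairs of retailers. They sort the $O(n^2)$ roots and bisect over the resulting price intervals. Equation (2) replaces this construction.

Avoiding the bisection also closes a gap. The published proof gives no rule for discarding half of the intervals, and $z$ need not be unimodal. To see this, take $K_0=K_i=\lambda_i=1$, $h_0=2$, $h_i=4$, and $g_i=c$. By (4), one retailer has inventory cost $4$. Two retailers have inventory cost at most $7$, as is seen by taking $T=1$.

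Let the $q_i$ take each of the values $10,20,\dots,10N$ once or twice, and put $u_i=q_i-4$. At $p=10k$, retailers with $q_i=p$ have $a_i(p)=4$, and all others have $a_i(p)<0$. Thus $z(10k)=0$ if the value $10k$ occurs once, and $z(10k)\le-1$ if it occurs twice. Any pattern of zero and negative values can arise in this way.

## 6. Conclusions and future research

In this paper, we have proved the $O(n^2\log n)$ bound of Shu et al. (2012) by checking at most $n+1$ prices and minimizing one explicit function of the warehouse reorder interval for each. Under the same assumptions, reusing the sorted order reduces the time to $O(n^2)$. These are worst-case operation counts, and we have not measured their effect within a branch-and-price code. It would be interesting to know whether more work can be shared between prices, so as to solve the pricing problem in subquadratic time.
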